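# A DIRECT PROOF OF THE MAXIMUM PRINCIPLE FOR FREE TIME PROBLEMS WITH REGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the maximum principle of de Pinho, Domini and Silva for free time problems with mixed constraints. The dynamics and the constraint functions are $C^1$, the control set is compact, the endpoint set is closed and the cost is locally Lipschitz. The mixed constraints satisfy a Mangasarian–Fromovitz condition, in which we correct a misprinted sign. The proof applies Ekeland's principle once, to a sum of squared residuals, and the multipliers are limits of the normalized residuals. No necessary condition from optimal control or the calculus of variations is quoted.

**Keywords:** Maximum principle, free time, mixed constraints, Ekeland's principle.

## 1. INTRODUCTION

Our subject is the maximum principle for the problem

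$$(P)\quad \begin{cases} \text{Minimize } l(a,x(a),b,x(b)) \\ \text{subject to} \\ \dot{x}(t)=f(t,x(t),u(t)) \quad \text{a.e. } t\in[a,b] \\ h(t,x(t),u(t))=0 \quad \text{a.e. } t\in[a,b] \\ g(t,x(t),u(t))\leqslant 0 \quad \text{a.e. } t\in[a,b] \\ u(t)\in U \quad \text{a.e. } t\in[a,b] \\ (a,x(a),b,x(b))\in E. \end{cases}$$

The functions $f$, $h$ and $g$ map $\mathbb{R}\times\mathbb{R}^n\times\mathbb{R}^k$ into $\mathbb{R}^n$, $\mathbb{R}^{m_h}$ and $\mathbb{R}^{m_g}$. The unknowns are the times $a<b$, an absolutely continuous state $x$ and a measurable control $u$. When they satisfy the constraints, $([a,b],x,u)$ is an *admissible process*.

De Pinho, Domini and Silva [7, Theorem 6.1] obtain a maximum principle for (P) when $f,h,g$ are $C^1$, $U$ is compact, $E$ is closed, $l$ is locally Lipschitz and a Mangasarian–Fromovitz condition holds. They fix the interval by a change of time and then invoke the fixed time theorem of Clarke and de Pinho [6]. That theorem rests in turn on Clarke's stratified necessary conditions for differential inclusions [5]. Almost all the work therefore lies in [5, 6]. Li and Ye [13] weaken the constraint qualification, again starting from [5].

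More direct arguments exist in related settings. Dmitruk [9] treats state constraints and regular mixed constraints by the $v$-change of time. The closest work in method is that on penalization of mixed constraints, by Arutyunov, Karamzin, Pereira and Silva [1, 2] and by de Pinho, Ferreira and Smirnov [8]. Smirnov [18] uses exponential penalties expressly to simplify the proofs, and concentrates on a fixed initial point and a free end state. The sequential conditions of Moreira and de Oliveira [16] involve a quadratic penalty. They assume convexity of the localized control set and weak lower semicontinuity of the penalty, and do not give the Weierstrass condition.

Here we prove all the conclusions of [7, Theorem 6.1] directly. We put every constraint except $u\in U$, including the differential equation, into one sum of squares. This has three effects.

- The velocity becomes a free variable. A needle variation then merely translates the rest of the arc, so no differential equation has to be solved or linearized.
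- The multipliers are explicit: they are the residuals divided by their total norm. No separation or measurable selection theorem is needed.
- One pointwise minimum condition, (9) below, gives uniform smallness of the residuals, the bound on the multipliers, the Weierstrass condition and the value of the Hamiltonian.

The individual devices are known. Multipliers appear as normalized residuals in McShane [15]. The use of Ekeland's principle with a shifted cost goes back to Clarke [4], and the square root form of the functional is used by Li and Yong [14]. Quadratic penalization of the dynamics is due to Balakrishnan [3], and reduction to an unconstrained variational problem is central to Ioffe [12]. The change of time is the classical one, also used in [7]. Our contribution is to combine them into a short and complete proof.

Section 2 lists the tools. Sections 3 and 4 each contain one elementary lemma, on the change of time and on the regularity condition respectively. The theorem is stated in section 5 and proved in section 6. Section 7 concludes.

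## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball and $c^+$ for the componentwise positive part of $c$. Subscripts $z$ and $u$ on functions denote partial Jacobians. The limiting normal cone to a closed set $A$ is $N_A^L$, and its closed convex hull is the Clarke normal cone $N_A^C$. The limiting subdifferential is $\partial^L$.

We use basic real analysis (Lebesgue points, Arzelà–Ascoli, weak compactness in $L^2$, Mazur's lemma and Gronwall's inequality) and the following two facts.

**Ekeland's principle** [10]. Let $\Phi\geqslant0$ be continuous on a complete metric space $(X,d)$, and let $\Phi(\bar\omega)\leqslant\varepsilon^2$ with $\varepsilon>0$. Then some $\omega'$ with $\Phi(\omega')\leqslant\varepsilon^2$ and $d(\omega',\bar\omega)\leqslant\varepsilon$ minimizes $\Phi+\varepsilon d(\cdot,\omega')$ over $X$.

**Fermat's rule** [17, Chapters 6 and 8–10]. Let $A$ be a closed subset of a Euclidean space, let $\varphi$ be $C^1$ and $\psi$ Lipschitz near $c\in A$, and let $\theta,\varepsilon\geqslant0$. If $c$ locally minimizes $\varphi+\theta\psi+\varepsilon|\cdot-c'|$ over $A$ for some $c'$, then

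$$-\nabla\varphi(c)\in\theta\,\partial^L\psi(c)+N_A^L(c)+\varepsilon B.$$

We also recall that $N_A^L$ has closed graph, and that $\partial^L\psi$ has closed graph and is locally bounded when $\psi$ is locally Lipschitz.

The standing hypotheses are:

**(H1)** $l$ is locally Lipschitz.

**(H2)** $E$ is closed and $U$ is compact.

**(H3)** $f$, $h$ and $g$ are $C^1$.

Extend each state $x$ to $\mathbb{R}$ by its end values. An admissible process $([\bar a,\bar b],\bar x,\bar u)$ is a *strong local minimum* if, for some $\varepsilon_0>0$, no admissible process with

$$|a-\bar a|\leqslant\varepsilon_0,\qquad |b-\bar b|\leqslant\varepsilon_0,\qquad \sup_{t\in\mathbb{R}}|x(t)-\bar x(t)|\leqslant\varepsilon_0$$

has smaller cost. We fix such a process. We treat $z=(t,x)$ as one variable and put

$$I=[\bar a,\bar b],\qquad \bar z(s)=(s,\bar x(s)),\qquad \bar e=(\bar z(\bar a),\bar z(\bar b)),$$

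$$G=(h,g),\qquad \rho=(h,g^+),\qquad \Omega(z)=\{u\in U:\ \rho(z,u)=0\}.$$

Thus $\rho$ is the residual of the mixed constraints and $\Omega(z)$ is the set of feasible control values. The function $\frac12|\rho|^2$ is $C^1$, with gradient $(G_z^T\rho,\,G_u^T\rho)$.

## 3. THE TIME TRANSFORMATION

Choose $R>\frac32\max\{|f(z,u)|: z\in\bar z(I),\ u\in U\}$ and set

$$V=[1/2,3/2]\times RB\subset\mathbb{R}^{1+n},\qquad \delta_0=\frac{\varepsilon_0}{1+2R}.$$

For $v=(\alpha,w)\in\mathbb{R}\times\mathbb{R}^n$ define the $C^1$ function

$$L(z,v,u)=\tfrac12|w-\alpha f(z,u)|^2+\tfrac12|\rho(z,u)|^2.$$

Note that $\dot{\bar z}\in V$ and $L(\bar z,\dot{\bar z},\bar u)=0$ almost everywhere.

**Lemma 3.1** *Let $z\colon I\to\mathbb{R}^{1+n}$ be absolutely continuous with $\|z-\bar z\|_\infty\leqslant\delta_0$, and let $u$ be measurable. Suppose that $(\dot z,u)\in V\times U$ and $L(z,\dot z,u)=0$ a.e., and that $e=(z(\bar a),z(\bar b))\in E$. Then $l(e)\geqslant l(\bar e)$.*

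**Proof.** Write $z=(\tau,y)$. Since $\dot\tau\in[1/2,3/2]$, the map $\tau$ is an increasing bi-Lipschitz bijection of $I$ onto an interval $[a,b]$, with $|a-\bar a|\leqslant\delta_0$ and $|b-\bar b|\leqslant\delta_0$. Put $x=y\circ\tau^{-1}$. We have $\dot y=\dot\tau f(z,u)$ and $\rho(z,u)=0$ a.e., so $([a,b],x,u\circ\tau^{-1})$ is admissible. Its cost is $l(e)$.

Given $t\in\mathbb{R}$, let $\tau(s)$ and $\bar s$ be the points of $[a,b]$ and of $I$ nearest to $t$. Then $|s-\bar s|\leqslant|s-\tau(s)|+|\tau(s)-\bar s|\leqslant2\delta_0$. Since $\bar x$ is $R$-Lipschitz,

$$|x(t)-\bar x(t)|=|y(s)-\bar x(\bar s)|\leqslant\delta_0+2R\delta_0=\varepsilon_0 .$$

Local optimality now gives the claim. ∎

## 4. REGULARITY OF THE MIXED CONSTRAINTS

For $u\in\Omega(z)$ consider the closed convex cone

$$K(z,u)=\{\nu=(\lambda,\gamma)\in\mathbb{R}^{m_h}\times\mathbb{R}^{m_g}:\ \gamma\geqslant0,\ \langle\gamma,g(z,u)\rangle=0\}.$$

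An inequality constraint that is inactive at $(z,u)$ has zero residual nearby. Hence, for $u\in\Omega(z)$ and any scalars $c_j>0$,

$$(z_j,u_j)\to(z,u),\quad c_j\rho(z_j,u_j)\to\nu\quad\Longrightarrow\quad\nu\in K(z,u).\tag{1}$$

The Mangasarian–Fromovitz condition is:

**(H4)** For all $z\in\bar z(I)$, $u\in\Omega(z)$ and $\nu\in K(z,u)$,
$$0\in G_u(z,u)^T\nu+N_U^L(u)\quad\Longrightarrow\quad\nu=0.$$

The triples $(z,u,\nu)$ in (H4) with $|\nu|=1$ form a compact set. On it, $\operatorname{dist}(0,G_u^T\nu+N_U^L(u))$ is positive, and it is lower semicontinuous because $N_U^L$ has closed graph. So there is $M>0$ such that all the triples in (H4) satisfy

$$|\nu|\leqslant M\operatorname{dist}\big(0,\,G_u(z,u)^T\nu+N_U^L(u)\big).\tag{2}$$

Regularity enters the proof only through the next lemma. Part (b) is a finite dimensional instance of a standard error bound argument (compare [11]).

**Lemma 4.1** *Assume (H2)–(H4) and let $M$ satisfy (2).*

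*(a) For each $M'>M$ there is $\delta>0$ such that*
$$|\rho(z,u)|\leqslant M'\operatorname{dist}\big(0,\,G_u(z,u)^T\rho(z,u)+N_U^L(u)\big)$$
*whenever $u\in U$, $\operatorname{dist}(z,\bar z(I))\leqslant\delta$ and $|\rho(z,u)|\leqslant\delta$.*

*(b) If $z_j\to z\in\bar z(I)$ and $u\in\Omega(z)$, there are $u_j\to u$ with $u_j\in\Omega(z_j)$ for all large $j$.*

**Proof.** In both parts we write $\rho_j=\rho(z_j,u_j)$.

(a) Otherwise there are $z_j$, $u_j\in U$ and $\eta_j\in N_U^L(u_j)$ with $\operatorname{dist}(z_j,\bar z(I))\to0$, $\rho_j\to0$ and

$$M'\,|G_u(z_j,u_j)^T\rho_j+\eta_j|<|\rho_j|.$$

The sequence $(z_j,u_j,\rho_j/|\rho_j|,\eta_j/|\rho_j|)$ is then bounded. Let $(z,u,\nu,\eta)$ be a cluster point. We have $z\in\bar z(I)$, $u\in\Omega(z)$, $\eta\in N_U^L(u)$ and, by (1), $\nu\in K(z,u)$. But $M'|G_u(z,u)^T\nu+\eta|\leqslant1=|\nu|$, contrary to (2).

(b) Fix $M'>M$ and let $u_j$ minimize $|\rho(z_j,\cdot)|+|\cdot-u|/(2M')$ over $U$. The minimum is at most $|\rho(z_j,u)|$, which tends to $0$. Thus $u_j\to u$ and $\rho_j\to0$. If $\rho_j\neq0$, then $|\rho(z_j,\cdot)|$ is $C^1$ near $u_j$, and Fermat's rule gives

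$$\operatorname{dist}\big(0,\,G_u(z_j,u_j)^T\rho_j+N_U^L(u_j)\big)\leqslant|\rho_j|/(2M').$$

For large $j$ this contradicts (a), so $\rho_j=0$. ∎

## 5. THE MAXIMUM PRINCIPLE

**Theorem 5.1** (see [7, Theorem 6.1]) *Assume (H1)–(H4) at a strong local minimum $([\bar a,\bar b],\bar x,\bar u)$ of (P), and let $M$ satisfy (2). Then there are $\lambda_0\geqslant0$, Lipschitz functions $p\colon I\to\mathbb{R}^n$ and $r\colon I\to\mathbb{R}$, and essentially bounded measurable functions $\lambda,\gamma,\mu$ on $I$, with values in $\mathbb{R}^{m_h}$, $\mathbb{R}^{m_g}$ and $\mathbb{R}^k$, such that*

*(i) $(p(t),\lambda_0)\neq0$ for every $t\in I$;*

*(ii) $(\dot r,-\dot p,\mu)=D_{t,x,u}\{\langle p,f\rangle-\langle\lambda,h\rangle-\langle\gamma,g\rangle\}$ a.e., the multipliers being held fixed in the differentiation;*

*(iii) for a.e. $t$, $\ \langle p(t),f(t,\bar x(t),u)\rangle\leqslant\langle p(t),f(t,\bar x(t),\bar u(t))\rangle$ for all $u\in\Omega(t,\bar x(t))$;*

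*(iv) $r=\langle p,f\rangle$ a.e.;*

*(v) $(-r(\bar a),p(\bar a),r(\bar b),-p(\bar b))\in\lambda_0\,\partial^Ll(\bar e)+N_E^L(\bar e)$;*

*(vi) $\gamma\geqslant0$, $\ \langle\gamma,g\rangle=0$, $\ \mu\in N_U^C(\bar u)$ and $|(\lambda,\gamma)|\leqslant M|f_u^Tp|$ a.e.*

*In (ii), (iv) and (vi) the data and their derivatives are evaluated at $(t,\bar x(t),\bar u(t))$.*

### 5.1. Comparison with the Original Statement

If $k_u^f$ is a Lipschitz constant of $f$ in $u$ near the optimal process, then (vi) gives the estimate $|(\lambda,\gamma)|\leqslant Mk_u^f|(p,r)|$ of [7]. That paper imposes regularity in a tube around $\bar z(I)$, whereas we need it only on $\bar z(I)$.

One correction is necessary. The premise of (H4) is printed in [7] as $G_u^T\nu\in N_U^L(u)$, while ours is $-G_u^T\nu\in N_U^L(u)$. Our sign is that of condition $[M_*^\epsilon]$ in section 5 of [7], on which the theorem there rests, and of [13, (2.4)]. The two versions are equivalent if there are no inequality constraints.

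With the printed sign the theorem is false. Take $n=k=1$, no equality constraint, and

$$f=1,\quad g=u-x,\quad U=[0,2],\quad l=x(a),\quad E=\{0\}\times\mathbb{R}\times\{1\}\times\mathbb{R}.$$

Admissibility forces $x\geqslant0$, so $\bar x(t)=t$, $\bar u=0$ is optimal. The printed condition holds in the tube of radius $1/2$. Indeed, if $\gamma>0$ and $\gamma g=0$, then $u=x<2$, so $N_U^L(u)\subset(-\infty,0]$ does not contain $g_u\gamma=\gamma$. However, $g=-t$ along the optimal process, so complementarity gives $\gamma=0$ a.e., and (ii) makes $p$ constant. By (v), $p(0)=\lambda_0$ and $p(1)=0$. This contradicts (i).

## 6. PROOF OF THEOREM 5.1

**Step 1. A least squares problem.** Let $X$ be the set of triples $\omega=(z,u,e)$ in which $z\colon I\to\mathbb{R}^{1+n}$ is absolutely continuous, $u$ is measurable, and

$$\|z-\bar z\|_\infty\leqslant\delta_0,\qquad(\dot z,u)\in V\times U\ \text{ a.e.},\qquad e\in E.$$

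Identify controls that agree a.e. and put

$$d(\omega,\omega')=|z(\bar a)-z'(\bar a)|+\int_I|(\dot z,u)-(\dot z',u')|\,ds+|e-e'|.$$

Then $\|z-z'\|_\infty\leqslant d(\omega,\omega')$. The space $X$ is complete, being isometric to a closed subset of $\mathbb{R}^{1+n}\times L^1\times\mathbb{R}^{2+2n}$. It contains $\bar\omega=(\bar z,\bar u,\bar e)$.

For $i\geqslant1$ let $\varepsilon_i=2^{-i}\delta_0$ and define the continuous functional

$$J_i(\omega)=\tfrac12\big((l(e)-l(\bar e)+\varepsilon_i^2)^+\big)^2+\tfrac12\big|(z(\bar a),z(\bar b))-e\big|^2+\int_IL(z,\dot z,u)\,ds.$$

By Lemma 3.1 the three terms cannot all vanish, so $J_i>0$ on $X$.

Apply Ekeland's principle to $\Phi_i=\sqrt{2J_i}$, noting that $\Phi_i(\bar\omega)=\varepsilon_i^2$. We obtain a minimizer $\omega_i=(z_i,u_i,e_i)$ of $\Phi_i+\varepsilon_id(\cdot,\omega_i)$ with

$$d(\omega_i,\bar\omega)\leqslant\varepsilon_i,\qquad 0<\sigma_i:=\Phi_i(\omega_i)\leqslant\varepsilon_i^2.$$

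Since $\frac12(\Phi_i^2-\sigma_i^2)\geqslant\sigma_i(\Phi_i-\sigma_i)$, it follows that

$$\frac{J_i(\omega)-J_i(\omega_i)}{\sigma_i}+\varepsilon_i\,d(\omega,\omega_i)\geqslant0\qquad\text{for all }\omega\in X.\tag{3}$$

We have $e_i\to\bar e$ and $z_i\to\bar z$ uniformly. Since $\sum\varepsilon_i<\infty$, also $(\dot z_i,u_i)\to(\dot{\bar z},\bar u)$ a.e.

Write $\dot z_i=(\alpha_i,w_i)$ and divide each residual by $\sigma_i$:

$$\theta_i=\frac{(l(e_i)-l(\bar e)+\varepsilon_i^2)^+}{\sigma_i},\qquad \xi_i=(\xi_i^0,\xi_i^1)=\frac{(z_i(\bar a),z_i(\bar b))-e_i}{\sigma_i},$$

$$\pi_i=\frac{w_i-\alpha_if(z_i,u_i)}{\sigma_i},\qquad \nu_i=\frac{\rho(z_i,u_i)}{\sigma_i}.$$

By the definition of $\sigma_i$,

$$\theta_i^2+|\xi_i|^2+\int_I\big(|\pi_i|^2+|\nu_i|^2\big)\,ds=1.\tag{4}$$

Define $q_i=(-r_i,p_i)\colon I\to\mathbb{R}\times\mathbb{R}^n$ by integrating a known function:

$$q_i(\bar b)=-\xi_i^1,\qquad \dot q_i=\sigma_i^{-1}\nabla_zL(z_i,\dot z_i,u_i)=-\alpha_if_z(z_i,u_i)^T\pi_i+G_z(z_i,u_i)^T\nu_i.\tag{5}$$

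By (4), $|q_i(\bar b)|\leqslant1$ and the $\dot q_i$ are bounded in $L^2$. Hence the $q_i$ are uniformly bounded and equicontinuous.

**Step 2. Three variations.** Fix $i$. Since $\|z_i-\bar z\|_\infty<\delta_0$, the variations below stay in $X$ when they are small.

First vary only $e$. Because $l$ is locally Lipschitz, the quotient in (3) equals

$$\theta_i\big(l(e)-l(e_i)\big)-\langle\xi_i,e-e_i\rangle+O(|e-e_i|^2).$$

So $e_i$ locally minimizes $\theta_il-\langle\xi_i,\cdot\rangle+2\varepsilon_i|\cdot-e_i|$ over $E$. Fermat's rule gives

$$\xi_i\in\theta_i\,\partial^Ll(e_i)+N_E^L(e_i)+2\varepsilon_iB.\tag{6}$$

Next add a constant vector $c$ to $z_i$, which moves $\omega_i$ by the distance $|c|$. The gradient at $c=0$ of the quotient in (3) is $\xi_i^0+\xi_i^1+\int_I\dot q_i=\xi_i^0-q_i(\bar a)$. It has norm at most $\varepsilon_i$, so

$$\big|\xi_i-(q_i(\bar a),-q_i(\bar b))\big|\leqslant\varepsilon_i.\tag{7}$$

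Finally let $s\in(\bar a,\bar b)$ be a Lebesgue point of $(\dot z_i,u_i)$, and let $(v,u)\in V\times U$. Replace $(\dot z_i,u_i)$ by $(v,u)$ on $[s,s+\kappa]$, keeping $z_i(\bar a)$ and $e_i$. The arc is unchanged before $s$ and moves by $O(\kappa)$ on $[s,s+\kappa]$. After $s+\kappa$ it is translated by a constant vector $\kappa(v-\dot z_i(s))+o(\kappa)$. The quotient in (3) is therefore

$$\kappa\,\frac{L(z_i(s),v,u)-L(z_i(s),\dot z_i(s),u_i(s))}{\sigma_i}+\kappa\Big\langle\xi_i^1+\int_s^{\bar b}\dot q_i,\ v-\dot z_i(s)\Big\rangle+o(\kappa).\tag{8}$$

Here $\xi_i^1+\int_s^{\bar b}\dot q_i=-q_i(s)$. The distance moved is $\kappa|(v,u)-(\dot z_i(s),u_i(s))|+o(\kappa)$. Divide (3) by $\kappa$ and let $\kappa\downarrow0$. We find that, *for a.e. $s$, the pair $(\dot z_i(s),u_i(s))$ minimizes over $V\times U$ the function*

$$(v,u)\ \mapsto\ \sigma_i^{-1}L(z_i(s),v,u)-\langle q_i(s),v\rangle+\varepsilon_i\big|(v,u)-(\dot z_i(s),u_i(s))\big|.\tag{9}$$

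**Step 3. Bounds on the multipliers.** Let $C$ denote constants independent of $i$ and $s$. Compare the minimizer of (9) with $(\dot{\bar z}(s),\bar u(s))$. Since the $q_i$ are uniformly bounded and $V\times U$ is compact,

$$L(z_i,\dot z_i,u_i)\leqslant L(z_i,\dot{\bar z},\bar u)+C\sigma_i\quad\text{a.e.}$$

The right side tends to $0$ in $L^\infty$, because $z_i\to\bar z$ uniformly and $L(\bar z,\dot{\bar z},\bar u)=0$. Thus

$$w_i-\alpha_if(z_i,u_i)\to0\quad\text{and}\quad\rho(z_i,u_i)\to0\qquad\text{in }L^\infty.\tag{10}$$

By the choice of $R$, we then have $|w_i|<R$ a.e. for large $i$. Fermat's rule for (9), applied in $w$ and then in $u$, gives almost everywhere

$$|\pi_i-p_i|\leqslant\varepsilon_i,\tag{11}$$

$$\alpha_if_u(z_i,u_i)^T\pi_i-G_u(z_i,u_i)^T\nu_i\in N_U^L(u_i)+\varepsilon_iB.\tag{12}$$

Let $M'>M$. By (10), for all large $i$ Lemma 4.1(a) applies at $(z_i(s),u_i(s))$ for a.e. $s$. Dividing its inequality by $\sigma_i$ and using (12), we get

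$$|\nu_i|\leqslant M'\big(\alpha_i|f_u(z_i,u_i)^T\pi_i|+\varepsilon_i\big)\quad\text{a.e.}\tag{13}$$

In particular, the $\pi_i$ and the $\nu_i$ are bounded in $L^\infty$.

**Step 4. Passage to the limit.** Along a subsequence,

$$\theta_i\to\lambda_0\geqslant0,\qquad q_i\to q=(-r,p)\ \text{ uniformly},\qquad \nu_i\to\nu=(\lambda,\gamma)\ \text{ weakly in }L^2,$$

with $\nu\in L^\infty$. By (11) and (7), $\pi_i\to p$ in $L^\infty$ and $\xi_i\to(q(\bar a),-q(\bar b))$. From now on, data without arguments are evaluated at $(\bar z,\bar u)$. Set

$$\mu=f_u^Tp-G_u^T\nu.$$

*Condition (v).* This is the limit of (6), by the closed graph and local boundedness properties recalled in section 2.

*Condition (ii).* The matrices $\alpha_if_z(z_i,u_i)$ and $G_z(z_i,u_i)$ converge boundedly a.e., hence in $L^2$, to $f_z$ and $G_z$. Passing to the limit in the integrated form of (5) shows that $q$ is Lipschitz and

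$$(\dot r,-\dot p)=-\dot q=f_z^Tp-G_z^T\nu.$$

Together with the definition of $\mu$, this is (ii).

*Condition (vi).* We must show that, for a.e. $s$, $\nu(s)$ lies in the closed convex set

$$\Lambda(s)=\big\{\nu'\in K(\bar z(s),\bar u(s)):\ f_u^Tp(s)-G_u^T\nu'\in N_U^C(\bar u(s)),\ \ |\nu'|\leqslant M|f_u^Tp(s)|\big\}.$$

For a.e. $s$, every cluster point of the bounded sequence $\nu_i(s)$ lies in $\Lambda(s)$. The three requirements follow from (1), from (12), and from (13) with $M'\downarrow M$. Hence $\operatorname{dist}(\nu_i(s),\Lambda(s))\to0$. By Mazur's lemma, there are convex combinations of the tails $\{\nu_j:j\geqslant i\}$ that converge to $\nu$ a.e. as $i\to\infty$. Since $\operatorname{dist}(\cdot,\Lambda(s))$ is convex and continuous, $\nu(s)\in\Lambda(s)$ a.e.

*Conditions (iii) and (iv).* Fix $s$ at which the minimum property (9) holds for every $i$ and $\dot z_i(s)\to(1,f(\bar z(s),\bar u(s)))$. Almost every $s$ qualifies. Take any $u\in\Omega(\bar z(s))$ and $\alpha\in[1/2,3/2]$. Lemma 4.1(b) gives $u_i'\to u$ with $u_i'\in\Omega(z_i(s))$ for large $i$. Put

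$$v_i'=\alpha\big(1,f(z_i(s),u_i')\big).$$

For large $i$ we have $v_i'\in V$ and $L(z_i(s),v_i',u_i')=0$. Since $L\geqslant0$, comparison with $(v_i',u_i')$ in (9) yields

$$\langle q_i(s),v_i'\rangle\leqslant\langle q_i(s),\dot z_i(s)\rangle+C\varepsilon_i.$$

In the limit,

$$\alpha\big(\langle p(s),f(\bar z(s),u)\rangle-r(s)\big)\leqslant\langle p(s),f(\bar z(s),\bar u(s))\rangle-r(s).$$

Taking $\alpha=1$ gives (iii). Taking $u=\bar u(s)$, first with $\alpha=1/2$ and then with $\alpha=3/2$, gives (iv).

*Condition (i).* Suppose that $\lambda_0=0$ and that $p$ vanishes at some point of $I$. By (ii) and (vi), $|\dot p|\leqslant C|p|$ a.e., so $p\equiv0$ by Gronwall's inequality. Then $r\equiv0$ by (iv) and continuity. Consequently $\theta_i\to0$, $\xi_i\to0$ and $\pi_i\to0$ in $L^\infty$. By (13), also $\nu_i\to0$ in $L^\infty$. This contradicts (4), and the theorem is proved. ∎

## 7. CONCLUSIONS

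Under (H1)–(H4), the free time maximum principle of [7] follows from two elementary lemmas, one application of Ekeland's principle and three explicit variations. The argument needs no theory of differential inclusions, no implicit function theorem and no earlier maximum principle. Nonsmooth calculus enters only in finite dimensions.

The proof uses the smoothness of $f$, $h$ and $g$ in the expansion (8), and the compactness of $U$ in Lemma 4.1 and in (10). It therefore does not recover the more general fixed time results of [6], which allow nonsmooth data, measurable dependence on time and unbounded controls.
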